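# Wide, near-perfect retrieval up to Gardner's bound in noiseless diluted networks of many-state neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest load at which one fixed network combines near-perfect retrieval with a maximal basin of attraction is studied for randomly and extremely diluted networks of $Q$-state neurons, with binary patterns and no retrieval noise. For every load $\alpha<2$ and all sufficiently large $Q$, there are spherical couplings that take a random cue of any fixed positive overlap to overlap at least $1-\epsilon$ in a bounded number of steps, and keep it there. The error $\epsilon$ can be made arbitrarily small at fixed $Q$, at the price of a small threshold parameter. For $\alpha<1$ the same holds for every $Q\ge2$, while for $\alpha>2$ it fails for every fixed $Q$. The capacity for such retrieval therefore tends to exactly 2 as $Q\to\infty$. The couplings are designed globally, and the number of states used is very large.

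## 1. Introduction

An attractor network of the kind introduced by Hopfield [1] is judged by how many patterns it holds, how accurately it recalls them, and how poor a cue it can start from. These demands appear to compete in the extremely diluted network, where each neuron has $C$ random inputs and $\alpha C$ patterns are stored. Binary neurons with Hebbian couplings retrieve from any positive overlap when $\alpha<2/\pi$, but with errors [2]. The maximally stable network holds the patterns without errors up to $\alpha=2$ [3,4]. However, its retrieval is *wide*, meaning that every positive initial overlap suffices, only for $\alpha\lesssim0.42$ [5,6].

Wong and Sherrington [7] enlarged the wide range by adapting the training noise to the retrieval state, and Erichsen and Theumann [8] carried this principle over to $Q$-state neurons. For $Q=3$ and $Q=4$ they found that a small threshold raises the load $\alpha_1$ up to which the perfect retriever is wide. They suggested that larger $Q$ could gain more. They also supported the view that the best overlap and the widest basin belong to different networks.

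The purpose of this paper is to find where the improvement ends. In the works above each neuron is trained separately. As recalled in section 2, the resulting recursion cannot amplify a weak cue above $\alpha=2/\pi$ for $Q=2$, or above $\alpha=1$ for any $Q$. We know of no earlier construction of wide, near-perfect retrieval beyond these loads in this model.

Here all spherical couplings are allowed, but they must stay fixed during retrieval. At zero noise and small threshold, every $\alpha<1$ is then attained for every $Q$, and every $\alpha<2$ is attained for large $Q$. No couplings at all go beyond 2 at fixed $Q$.

A small fraction of the neurons suffices to recognize which pattern a cue belongs to. The difficulty is to write that pattern onto the others. Near $\alpha=2$ almost all couplings are needed to hold the patterns, and the graph has almost no short loops with which to build circuits. We store the missing information in switching times and feed it in slowly, while the network operates almost linearly on its lowest grey levels.

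Several devices are borrowed. They are the Mattis ferromagnet [9], the storage of many bits in one real weight [10], the repair of perceptron constraints with reserved inputs [11], and the magnification of a set until it looks dense [12].

Section 2 defines the model and the components common to both constructions. The results are stated and proved in section 3, and section 4 contains a summary and the limitations.

## 2. The network and its components

Each of $N$ neurons takes values $\sigma_k=-1+(k-1)\Delta$, where $k=1,\dots,Q$ and $\Delta=2/(Q-1)$. Its $C$ inputs are drawn independently and uniformly. There are $p=\lfloor\alpha C\rfloor$ patterns $\xi^\mu$ of independent fair signs. Throughout, $N,C\to\infty$ with $C=o(\ln N)$.

Let $[u]$ be the level nearest to $u$, with ties resolved upwards. The gain function of [8], with threshold parameter $b$, is $g(h)=[h/2b]$. With $w_{ij}=J_{ij}/(2b\sqrt C)$, the noiseless parallel dynamics and the constraint $\sum_jJ_{ij}^2=C$ become
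$$
S_i(t+1)=\Big[\sum_jw_{ij}S_j(t)\Big],\qquad \|w_i\|_2=\frac1{2b}.\tag{1}
$$
We call the sum in (1) the *field*.

A *cue* for pattern $\mu$ is a state $S_i(0)=\xi_i^\mu\rho_i$. The $\rho_i$ are drawn independently of everything else from a fixed law on the levels with mean $m_0>0$. The overlap is $m^\mu(t)=N^{-1}\sum_i\xi_i^\mu S_i(t)$.

The load $\alpha$ is *attainable in $t_*$ steps* if, for every $\epsilon>0$, there are $b>0$ and couplings such that, for every cue law,
$$
\Pr\{m^\mu(t)\ge1-\epsilon\ \text{ for all }\mu\le p\text{ and all }t\ge t_*\}\to1.\tag{2}
$$
Each pattern is run from its own cue. The couplings may depend on the graph, the patterns and auxiliary coins, but not on the cues or their law. Let $\alpha_w(Q)$ be the supremum of the attainable loads.

For comparison, the noiseless recursion of [8] for overlap and activity, linearized at $m=0$, is
$$
m'=m\bar\Lambda a^{-1/2}\langle zg(\sqrt a z)\rangle,\qquad a'=\langle g(\sqrt az)^2\rangle ,
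$$
where $z$ is standard Gaussian and $\bar\Lambda$ is the mean aligned field. The saddle-point equation $\alpha^{-1}=\int{\rm D}y\,(\lambda(y)-y)^2$ of that paper gives $\bar\Lambda\le\alpha^{-1/2}$. By Cauchy–Schwarz, one step multiplies $m/\sqrt a$ by at most $\alpha^{-1/2}$, and by at most $(2/\pi\alpha)^{1/2}$ if $Q=2$. These are the two barriers quoted in section 1.

**The graph.** Constants in $O(\cdot)$ and $\asymp$ are independent of $N$ and $C$. A number is *negligible* if it is $O(C^{-n})$ for every $n$. A random set $E$ of neurons is negligible if $\mathbb E|E|/N$ is.

The neurons fed by $E$ have expected number at most $(2C^2N\,\mathbb E|E|)^{1/2}$, by Cauchy–Schwarz applied to the out-degrees. Thus a negligible set feeds a negligible set.

A *pool* is a set of neurons fixed in advance. All but a negligible set of neurons receive $1+o(1)$ times the expected number of inputs from each pool used below, and have ancestors that form a tree up to depth three.

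**Lemma 1.** *The following hold except with negligible probability.*

*(i) Let $U$ be a pool with $|U|\ge\kappa N$, for fixed $\kappa>0$. All but $e^{-\sqrt C}N$ members of a given pool of size $|U|$ can be assigned distinct inputs in $U$. The same holds simultaneously for all sets of size at most $|U|/2$.*

*(ii) With $s=\lceil NC^{-5}\rceil$, no set of $2s$ neurons supplies four or more inputs to each of $s$ neurons.*

*Proof.* (i) By Hall's theorem, failure gives a subset $I$ of the set to be matched and a subset $I'\subset U$, with no edge from $I'$ to $I$ and $|I|+|I'|>|U|+e^{-\sqrt C}N$. The smaller of the two has size $n>e^{-\sqrt C}N$. The larger has size at least $|U|/2$ and omits fewer than $n$ members of its pool. The probability is therefore at most $\sum_n2(eN/n)^{2n}e^{-\kappa Cn/2}$, which is negligible.

(ii) The probability is at most $\binom N{2s}\binom Ns(2Cs/N)^{4s}\le(4e^3C^4s/N)^s$. ∎

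**Single neurons.** Inequalities between vectors are understood componentwise.

**Lemma 2.** *Let $Z$ be an $n\times d$ matrix of independent fair signs, with $n\asymp C$ and $d/n$ in a fixed compact interval of $(0,\infty)$. There is a $K$, depending only on the interval, for which the following hold except with negligible probability.*

*(i) If the interval lies in $(1/2,\infty)$, some $A\in\mathbb R^d$ has $ZA\ge20$, $\|A\|_2\le K$ and $\|A\|_\infty\le1$.*

*(ii) For every $f$ with $\|f\|_2\le\sqrt n$, some $v$ has $Zv\ge f-K$ and $\|v\|_2\le K$.*

*Proof.* Let $\Omega$ be a closed set of unit vectors whose Gaussian width $\mathbb E\max_{\lambda\in\Omega}\lambda\cdot z$ is at most $(1-\kappa)\sqrt d$, for fixed $\kappa>0$. By Oymak and Tropp [13, Theorem II], $\gamma=\min_{\lambda\in\Omega}\|Z^T\lambda\|_2^2$ is at least $\kappa^2d/2$ with probability tending to one.

Deleting the column $Z_j$ lowers $\gamma$ by an amount between 0 and $(Z_j\cdot\lambda^{(j)})^2$, where $\lambda^{(j)}$ is a minimizer without that column. Hence the martingale obtained by revealing the columns has increments with bounded moments of every order. Burkholder's inequality gives $\mathbb E|\gamma-\mathbb E\gamma|^{2h}=O(d^h)$ for every $h$. So $\gamma\ge\kappa^2d/4$ except with negligible probability.

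(i) The nonnegative unit vectors have width at most $\sqrt{n/2}$. By the minimax theorem,
$$
\max_{\|A\|_2\le1}\min_\mu(ZA)_\mu=\min_{\lambda\ge0,\ \|\lambda\|_1=1}\|Z^T\lambda\|_2\ge\sqrt{\gamma/n}.
$$
This gives the first two properties. By a union bound, they remain available with the same $K$ after any bounded number of columns is deleted. Choose $\lceil2K\rceil$ solutions in turn, each time deleting the at most $4K^2$ columns where the last solution exceeds $1/2$ in modulus. Their average has all three properties.

(ii) By minimax we need $K\|Z^T\lambda\|_2\ge\lambda\cdot f-K\|\lambda\|_1$ for all nonnegative unit $\lambda$. Those with $\|\lambda\|_1\le\eta\sqrt n$ have width at most $y\eta\sqrt n+(n\,\mathbb E(z-y)_+^2)^{1/2}$ for any $y>0$. This is below $\sqrt d/2$ for large $y$ and small $\eta$, so for these $\lambda$ the left side exceeds $\sqrt n$ if $K$ is large. For the other $\lambda$ the right side is negative once $K\ge1/\eta$. ∎

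**The controller.** Label each pattern by five digits $\mu=(\mu_0,\dots,\mu_4)$. The digit $\mu_0$ takes a bounded number $H$ of values, and each of the others takes $k_0\asymp C^{1/4}$ values.

The controller consists of pools, each with a code $\chi(\mu)=\pm1$ and a source pool.

- For each value of each digit there is a pool that is its own source. Its code is $+1$ exactly when the digit has that value.
- There are clock pools $\mathcal T_0,\dots,\mathcal T_{t_*}$. The pool $\mathcal T_0$ has code $+1$ and is its own source. For $n\ge1$, $\mathcal T_n$ has code $-1$ and source $\mathcal T_{n-1}$.

The pools of each kind share $\epsilon N/8$ neurons equally, up to rounding. All other neurons are called *working* neurons.

For a controller neuron put $\zeta_j={\rm sgn}\sum_\mu\chi(\mu)\xi_j^\mu$, with ties decided by a coin, and call $\zeta_jS_j$ its *signal*. Neuron $i$ puts weight $\zeta_i\zeta_j/(2b\sqrt M)$ on its first $M=\lfloor C^{2/3}\rfloor$ inputs from its source.

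Given a cue for $\mu$, the initial signals of a pool are independent. Their mean has sign $\chi(\mu)$ and size $\asymp C^{-1/2}$. The Gaussian smoothing of $[\cdot]$ is odd and has positive slope at zero. Therefore a neuron reading this pool has, at time 1, a mean signal of sign $\chi(\mu)$ and size $\asymp\sqrt{M/C}\asymp C^{-1/6}$, since the Berry–Esseen error is only $O(C^{-1/3})$. By Hoeffding's inequality, a neuron reading $M$ such independent signals has signal exactly $\chi(\mu)$ at time 2, except with negligible probability.

In an exact controller, then, the digit pools display the digits of $\mu$ for $t\ge2$, and $\mathcal T_n$ has signal $+1$ precisely when $n\le t$. Linear combinations of these signals can give each working neuron any *bias*
$$
\theta_i(t)+\sum_{h=0}^4\theta_{ih}(\mu_h),\qquad \theta_i(t)=O(\sqrt C),\quad\theta_{ih}=O(1),\tag{3}
$$
with $\theta_i(t)$ constant for $t\ge t_*$. Each coefficient is spread evenly over half the inputs from its pool, so all these weights are $O(C^{-1/2})$.

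The other weights of a working neuron will have Euclidean norm $O(1)$, and hence produce fields $O(\sqrt C)$. A bias can thus *clamp* the neuron to $-1$ at any chosen time from 3 on. It can also cancel any contribution known in advance, and we do this without further mention.

Finally, for small $b$ the norm in (1) is met exactly by adding weights $\pm x\zeta_j$, equally many of each sign, on unused inputs from $\mathcal T_0$. Here $x=O(C^{-1/2})$, and these contributions cancel.

**Ideal and real dynamics.** A neuron is *faulty* if it lacks a requested input or weight vector, or if its ancestors up to depth three do not form a tree. It receives arbitrary weights of the right norm. Faulty neurons will form a negligible set.

In the *ideal* network, started at time 2, the controller is exact and faulty neurons behave as specified. A real neuron departs from its ideal state only if it is faulty or one of its inputs has departed. The two networks therefore differ on a negligible set up to time $t_*$.

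Suppose that at time $t_*$ the ideal network reaches a target state, specified on some set of neurons, with the following property.

> (H) Each non-faulty neuron of the set takes its target value whenever at most three of its inputs from the set are off target.

By Markov's inequality, with probability tending to one there are at most $s$ faulty neurons and, for every $\mu$, at most $2s$ neurons off target at time $t_*$. Lemma 1(ii) then keeps the latter number at most $2s=o(N)$ forever. Controller neurons satisfy (H). It therefore suffices to analyse the ideal network and to check (H) for working neurons.

## 3. Results and discussion

**Theorem.** *For the noiseless, randomly diluted network of section 2:*

*(a) Every $\alpha<1$ is attainable in six steps, for every $Q\ge2$.*

*(b) For every $\alpha<2$ there are $Q_0$ and $t_*$, depending only on $\alpha$, such that $\alpha$ is attainable in $t_*$ steps for every $Q\ge Q_0$.*

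*(c) No $\alpha>2$ is attainable, for any fixed $Q$.*

*In particular, $1\le\alpha_w(Q)\le2$ and $\lim_{Q\to\infty}\alpha_w(Q)=2$.*

### 3.1. Networks with any number of states

To prove (a), we first send the network to a random state $\eta^\mu$ that is unrelated to the pattern. Each neuron then learns both $\eta^\mu\mapsto\xi^\mu$ and $\xi^\mu\mapsto\xi^\mu$.

Assume $\epsilon<1-\alpha$. Take two pools $O$ and $O'$ of about $\epsilon N/16$ neurons each, and let $V$ be the remaining working neurons. Divide $O$ into $p$ equal parts. A neuron in part $\mu'$ has only the bias $2\sum_h\mathbf 1\{\mu_h=\mu'_h\}-9$. From time 3 it is at $+1$ if $\mu=\mu'$, and at $-1$ otherwise.

A neuron of $O'$ uses a Poisson number of its inputs from $O$, with mean $p\ln2/n$. The constant integer $n$ is so large that this mean is below half the expected number available. The weights are $\Delta/2C$, and the bias makes the field $-1+\Delta/2-\Delta/2C$ when all the chosen inputs are at $-1$. At time 4 the neuron is at $\sigma_2$ if some chosen input is at $+1$, and at $\sigma_1$ otherwise. By Poisson splitting, the latter event has probability $2^{-1/n}$, independently for different $\mu$.

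Clamp $V$ at time 4, and give each of its neurons weight $2/\Delta$ on $n$ inputs from $O'$. With a suitable bias, its state $\eta_j^\mu$ at time 5 is $-1$ if all $n$ are at $\sigma_1$, and $+1$ otherwise. Up to a negligible event, the $\eta_j^\mu$ on the inputs of any given neuron are independent fair signs, independent of the patterns.

For $i\in V$, apply Lemma 2(i) to the $2p$ rows $(\xi_i^\mu\eta_j^\mu)_j$ and $(\xi_i^\mu\xi_j^\mu)_j$, where $j$ runs over its inputs in $V$. There are at least $(1-\epsilon)C$ such inputs, and $1-\epsilon>\alpha$, so the lemma applies. Use the weights $\Gamma A_i$ with $\Gamma=1+2n/\Delta$, and zero bias from time 5.

Then $V$ displays $\xi^\mu$ at time 6. With three wrong inputs, and whatever the state of $O'$, the aligned field is at least $14\Gamma-2n/\Delta-o(1)>1$. So (H) holds on $V$ and the controller, and the overlap remains above $1-3\epsilon/4-o(1)$. ∎

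### 3.2. Networks with many states

The preceding construction spends half of each neuron's capacity on writing the pattern. We now reduce that share to an arbitrarily small fraction.

Fix $\delta>0$ with $1-6\delta>\alpha/2$, let $L=\lceil6/\delta\rceil$, and assume $\epsilon\le\delta$. The remaining constants are chosen in the order
$$
H,\quad B=2LH+1,\quad q_L,\ q_{L-1},\dots,q_1,\quad\Gamma,\quad Q,\quad b.
$$
Each $q_{r-1}$ is a power of the integer $q_r\ge2$. The letters $K,K_0$ denote constants fixed before the $q_r$, and $K'\ge1$ denotes constants fixed before $\Gamma$. The values of $K$ and $K'$ may grow from line to line.

Writing takes $L$ stages. Stage $r$ runs from time $t_{r-1}$ to $t_r=t_{r-1}+2Bq_r^B+3$, with $t_0=5$. Put $G=q_1\cdots q_L$ and $t_*=t_L+3$. We require
$$
\sqrt\Gamma\ge16K't_LG^2,\qquad\Delta\le\frac{\Gamma^{-t_L}}{40G^2}.\tag{4}
$$

The working neurons are divided into:

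- blocks $V_1,\dots,V_L$, each of size $\nu$, the largest multiple of $Bq_1^B$ below $(1-5\delta)N/L$;
- a *loader* of $6\nu\le\delta N$ neurons;
- a *feature* pool of $\lfloor\delta N\rfloor$ neurons;
- $H$ *reserve* pools of $\lfloor\delta N/H\rfloor$ neurons each;
- an *idle* pool containing the rest, at least $\delta N$ neurons.

Write $X_r=V_1\cup\dots\cup V_r$, $X_0=\emptyset$ and $V=X_L$. From time 3 to $t_L$, a working neuron is clamped whenever no other task is prescribed for it.

**Storage weights.** Lemma 2(i) gives each working neuron a row $A_i$, supported on its inputs in $V$, with $\xi_i^\mu A_i\cdot\xi^\mu\ge20$ for all $\mu$. Where it fails, the neuron is faulty and we put $A_i=0$.

By Lemma 1(i), match each $V_r$ to itself. Here and below, a matching between pools is completed to a bijection, and the unmatched neurons are declared faulty. This defines a permutation matrix $\Pi$ on $V$ that preserves the blocks.

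The polynomial $\prod_r\det(A+\lambda\Pi)_{X_r\times X_r}$ has degree at most $LN$ and leading coefficient $\pm1$. By Chebyshev's extremal theorem its modulus is at least $2^{-LN}$ at some $\lambda\in[-1,1]$. By Hadamard's inequality each factor is at most $e^{KN}$ in modulus. Hence $W=A+\lambda\Pi$ satisfies
$$
\|W_i\|_2\le K,\qquad\|W_i\|_\infty\le2,\qquad|\det W_{X_r\times X_r}|\ge e^{-KN},\tag{5}
$$
and $\xi_i^\mu W_i\cdot\xi^\mu\ge19$ at non-faulty neurons. Every working neuron receives the weights $\Gamma W_i$.

During writing, the field $\Gamma W_i\cdot S$ disturbs the neurons outside $V$. Part of it will be subtracted through $\theta_i(t)$, and we call the remainder the *leak*. The induction below verifies that the leak is at most $\Gamma^{-1/2}$ in all updates up to time $t_L$.

**Timers.** A *timer* is a group of $H$ neurons with an arbitrary schedule $\tau(\mu)\in\{5,\dots,t_L+1\}$. Its neuron number $\mu_0$ is to be at $+1$ for $\tau(\mu)\le t\le t_L$. In all other cases its neurons are to be at $-1$. The value $t_L+1$ means that the timer never fires.

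Let $\bar\mu=(\mu_1,\dots,\mu_4)$, which takes $k=k_0^4$ values. Each feature neuron $j$ draws four tables $a_{jh}$ of $k_0$ independent fair bits, and has bias $4\sum_{h=1}^4a_{jh}(\mu_h)-14$. From time 4 its state is $2\phi_j(\bar\mu)-1$, where $\phi_j(\bar\mu)=\prod_ha_{jh}(\mu_h)$. The vectors $\phi_j\in\mathbb R^k$ are independent, with
$$
\Sigma=\mathbb E\,\phi\phi^T=\big(\tfrac14(I+\mathbf 1\mathbf 1^T)\big)^{\otimes4}\succeq4^{-4}I .
$$

Any $v\cdot\phi$ is a polynomial of degree at most four in fair signs, so Bonami's inequality [14] gives $\mathbb E(v\cdot\phi)^4\le9^4(v^T\Sigma v)^2$. Under this moment condition, Oliveira's theorem [15, Theorem 3.1] states that $d$ independent samples satisfy
$$
d^{-1}\sum_j\phi_j\phi_j^T\succeq(1-K\sqrt{k/d})\,\Sigma
$$
with probability at least $1-2e^{-k}$, for an absolute $K$. Take $k$ asymptotic to a sufficiently small multiple of $\delta C$, and then a constant $H$ with $Hk\ge p$.

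Outside a negligible set, a neuron can now obtain any field $y(\bar\mu)$ from its feature inputs, with weights of norm at most $K\|y\|_\infty$. Give neuron number $h$ of the timer the field
$$
4\big(t+1-\tau(h,\bar\mu)\big)+2-8t_L\mathbf 1\{\mu_0\ne h\},
$$
with $\tau=t_L+1$ on unused labels. This has the required sign and modulus at least 2, so the leak does no harm.

Later the feature neurons will display the pattern, and these weights must not spoil its stability. The matrix of signs $\xi_i^\mu\xi_j^\mu$ on the feature inputs has operator norm at most $K\sqrt p$, except with exponentially small probability. The contribution of these weights to the $p$ aligned fields thus has Euclidean norm at most $K'\sqrt p$. By Lemma 2(ii), rescaled, there are weights of norm at most $K'$ on idle inputs that make the combined contribution at least $-K'$ for every $\mu$. Idle neurons are clamped during writing, so the timer still works. None of the exceptional events depends on the schedule.

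**The loader.** Call $S+1$ the *content* of a neuron. Consider a directed path of $2Bq_1^B$ *cells*, divided into groups of $B$ consecutive cells. Each cell feeds its own *valve*. Each group has a *gate* that feeds its first cell, and each gate is fed by $2L$ timers.

This graph is a tree with three neurons per cell. Take one pool of size $\nu/(Bq_1^B)$ for each of its vertices, and match the pools along its edges by Lemma 1(i). The result is a union of disjoint copies of the tree, with $2\nu$ cells in all.

A cell adds the content of its predecessor to that of its gate, if it has one. A gate has field $-1+v(t)$ when open and $-4+v(t)$ when closed, for a prescribed $v(t)\in[0,1)$. Its content is accordingly $v(t)$ or 0. In each stage one timer opens it and another closes it, through weights $\pm3/2$.

In stage $r$ put $q=q_r$ and $P=q^B$, and cut the paths into segments of $2P$ groups, numbered from 0. The stage consists of one step that empties the cells, $2PB$ shifting steps, one step in which the valves copy the cells, and a last step in which $V$ reads the valves. The valves are clamped except at time $t_r-1$.

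Fix a bijection $a\mapsto(v_0(a),\dots,v_{B-1}(a))$ from $\mathbb Z_P$ onto $\{0,1/q,\dots,1-1/q\}^B$. Choose $v(t)$ so that an open gate adds $v_c(a\bmod P)$ when $aB+c$ shifting steps remain, where $0\le c<B$.

Let $\pi$ be any permutation of $\{0,\dots,P-1\}$. Open gate $j<P$ of a segment during the $B$ steps with $a=P+\pi(j)-j$, and leave the other gates closed. Then group $P+\pi(j)$ ends with the vector labelled $\pi(j)-j\bmod P$, and nothing leaves the segment. Different permutations give different contents.

The segments can be set independently. The $\nu$ valves of their second halves can therefore display any one of
$$
(P!)^{\nu/(PB)}\ge(q/e)^\nu\tag{6}
$$
distinct *words* in $\{0,1/q,\dots,1-1/q\}^\nu$. Leak and rounding change each content by at most $2t_L(\Gamma^{-1/2}+\Delta)\le1/(4q)$. Match these valves to $V_r$, one input for each neuron.

A *program* is a choice of one word for each stage. Since the schedules are arbitrary, every pattern can be assigned its own program. Up to time $t_L$, the evolution of $V$ depends on $\mu$ only through that program.

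**Counting reachable states.** A set in $\mathbb R^X$ is *$(\ell,q,D)$-rich* if it lies in a half-open cube of side $\ell$, its points are at least $\ell/q$ apart in the maximum norm, and it has at least $q^{|X|}e^{-DN}$ points.

**Lemma 3.** *Let $X=X_r$ and let $\mathcal S\subset\mathbb R^X$ be $(\ell,q,D)$-rich.*

*(i) There is a subset of relative size at least $e^{-KN}$ whose images under the columns $X$ of $W$ lie in a cube of side $\ell/2$, and are $2\ell/q$-separated already in the coordinates $X$.*

*(ii) If $q=\tilde q^{\,n}$, with positive integers $\tilde q$ and $n\ge D$, there is an $(\tilde\ell,\tilde q,2)$-rich subset with $\ell/q\le\tilde\ell\le\ell$.*

*Proof.* (i) Let $Y$ be an $n\times n'$ submatrix of $W$, and put $E_Y=[-1,1]^n+Y[-1,1]^{n'}$. This set lies in the image under $(I,Y)$ of a ball of radius $\sqrt{2N}$. By Hadamard's inequality,
$$
{\rm vol}\,E_Y\le(4\pi eN/n)^{n/2}\det(I+YY^T)^{1/2}\le e^{KN}.
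$$
First let $Y$ consist of the columns $X$. The grid cubes of side $\ell/2$ that meet $Y\mathcal S$ lie in a translate of $(\ell/2)E_Y$, so there are at most $e^{KN}$ of them. Keep the points mapped into the most popular one.

Next let $Y=W_{X\times X}$ and $\rho=\ell/q$. The open cubes of side $\rho$ centred on $\mathcal S$ have disjoint images, each of volume $\rho^{|X|}|\det Y|$. If $\|Y(x-x_0)\|_\infty<2\rho$, the image of the cube at $x$ lies in $Yx_0+2\rho E_Y$. By (5), each $x_0$ has at most $e^{KN}$ such neighbours $x$. A greedy selection gives the subset.

(ii) Subdivide the cube $n$ times, each time by the factor $\tilde q$. The number of occupied subcubes rises from 1 to $|\mathcal S|$, so at some level it is multiplied by at least $\tilde q^{|X|}e^{-N}$. Some subcube has that many occupied children. Keep the children whose index vectors lie in the most frequent parity class, which loses at most a factor $2^N$, and take one point from each. ∎

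We now choose biases and a decreasing family of programs so that, at time $t_r$, the states on $X_r$ form an $(\ell,q_r,K_0)$-rich set. The blocks outside $X_r$ are still clamped at that time. At every time $t$ we maintain
$$
\Gamma^{t-t_L-1/2}/G\le\ell\le\Gamma^{t-t_L-1/2}.\tag{7}
$$
At $t_0$ there is one state on the empty set $X_0$. It is rich for every $q$, and we give $\ell$ its upper value.

Consider any step of stage $r$ other than the last. The valves are clamped, so the state of $X_{r-1}$ depends only on the earlier words. Restrict these by Lemma 3(i), and subtract the centre of the resulting cube of storage fields through the biases. Every working neuron is left with a storage field of modulus at most $\Gamma\ell/4\le\Gamma^{-1/2}$. This is the promised bound on the leak.

The neurons of $X_{r-1}$ simply round this field. By (4) and (7), $\Delta\le\Gamma\ell/(40q)$. An $(\ell,q,D)$-rich set of states thus becomes $(\Gamma\ell,q,D+K)$-rich.

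Before the last step, $D\le K_0+K(2Bq_r^B+3)$. For $r\ge2$ define
$$
q_{r-1}=q_r^{\,n},\qquad n=\lceil K_0+K(2Bq_r^B+3)\rceil.\tag{8}
$$
Lemma 3(ii) then gives an $(\ell,q_r,2)$-rich subfamily, with a new value of $\ell$. These restrictions reduce $\ell$ by a total factor of at most $G$, as (7) requires.

In the last step put $q=q_r$ and $\ell'=\Gamma\ell$. Apply Lemma 3(i) and centre as before, release $V_r$, and give its valve inputs the weight $\ell'/4$. Combine each surviving earlier program with each word in (6). Two different combinations are separated for one of the following reasons.

- If their earlier programs differ, their storage fields on $X_{r-1}$ are $2\ell'/q$ apart. The valve weights of earlier stages are at most $G\ell'/\Gamma\le\ell'/(4q)$, and valve contents lie in $[0,1]$. After rounding, the states are at least $\ell'/q$ apart.
- If only their new words differ, some valve content differs by at least $1/(2q)$. The states on $V_r$ are at least $\ell'/(8q)-\Delta\ge\ell'/(10q)$ apart.

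All the states lie in a cube of side $\ell'$. Greedy thinning by a factor of at most $21^N$ makes them $\ell'/q$-separated. By (6), at least
$$
q^{|X_{r-1}|}e^{-(2+K)N}(q/e)^\nu\,21^{-N}\ge q^{|X_r|}e^{-K_0N}
$$
states remain, with $K_0=K+7$. This completes the induction.

**Writing the pattern.** We use the following result of Haussler and Long [16]. Let $\mathcal F\subset\{0,\dots,q-1\}^n$. Let $d$ be the largest size of a coordinate set $U$ admitting thresholds $y_i$ for which $(\mathbf 1\{x_i\ge y_i\})_{i\in U}$ takes all $2^{|U|}$ values as $x$ runs over $\mathcal F$. Then
$$
|\mathcal F|\le\sum_{j\le d}\binom nj(q-1)^j\le2^nq^d.\tag{9}
$$

At time $t_L$ apply Lemma 3(i) once more, with $q=q_L$. The storage fields on $V$ lie in a cube of side $\Gamma\ell$. When each side is cut into $q$ intervals, they occupy distinct subcubes. Keep the most frequent parity class of index vectors, which has at least $q^{|V|}e^{-KN}$ members. By (9) there is a set $U$ as above with $|V\setminus U|\le KN/\ln q_L$. Choose $q_L$ so that this is at most $\delta N/(3H)$.

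Because the parities are fixed, each threshold can be placed at the middle of an empty interval. Subtract these thresholds through $\theta_i(t_L)$. Every sign vector on $U$ is then produced by some program, with fields of modulus at least
$$
\frac{\Gamma\ell}{2q_L}\ge\frac{\sqrt\Gamma}{2G^2}\ge1 .
$$
Assign to pattern $\mu$ a program that produces $\xi^\mu$ on $U$.

By the second part of Lemma 1(i), each $i\in V\setminus U$ outside a negligible set can be given a private timer, with one neuron from each reserve pool. It enters with weights $\sqrt\Gamma$. It fires at $t_L$ if $\xi_i^\mu=1$, and never otherwise. At earlier times it contributes only a known constant. After centring, its contribution at time $t_L$ is $\xi_i^\mu\sqrt\Gamma$, while the storage field has modulus at most $\sqrt\Gamma/2$. Hence all of $V$ displays $\xi^\mu$ at time $t_L+1$.

**Holding the pattern.** Put $\theta_i(t)=0$ for $t\ge t_L+1$. At a non-faulty working neuron the aligned storage field is now at least $19\Gamma$. Unless the neuron belongs to a timer, its other inputs contribute at most $K'\sqrt\Gamma$ in modulus, whatever the states of the working neurons. So at time $t_L+2$ all these neurons display the pattern, including the feature and idle neurons. The timers follow at time $t_*$, by the choice of their idle weights. Faulty neurons are deemed to do the same in the ideal network.

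Three wrong inputs change the storage field by at most $12\Gamma$, by (5), and the remaining field by at most $K'\sqrt\Gamma$. The aligned field is still at least $7\Gamma-K'\sqrt\Gamma\ge1$, which is (H).

Only the controller and $o(N)$ other neurons fail to display the pattern, so the overlap stays above $1-\epsilon/2-o(1)$. The biases obey (3) and the other weights have bounded norm, so a suitable $b$ exists. Neither $t_*$ nor condition (4) involves $\epsilon$ or the cue law. This proves (b). ∎

### 3.3. Loads above two

Cover's count [3] does not immediately give (c), since globally designed couplings could place errors on the inputs of a neuron in order to help it. The condition $C=o(\ln N)$ lets us sum over all such errors.

Fix $Q$ and $\alpha>2$, and put $\epsilon'=\epsilon/\Delta$. Suppose the event in (2) occurs. Let $x=(x_i^\mu)$ be the states at time $t_*$. Let $y_i^\mu$ be $+1$ if the next state is positive, and $-1$ otherwise. Each array differs from $\xi$ in at most $\epsilon'Np$ entries. Given $\xi$, there are at most $e^{\psi Np}$ choices for each, where $\psi=\epsilon'\ln(eQ/\epsilon')$.

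For a law $\pi$ on $\{\sigma_1,\dots,\sigma_Q\}^p$ and a sign vector $u\in\{\pm1\}^p$, let $F_\pi(u)$ be the probability that some affine threshold function of $C$ independent samples from $\pi$ yields $u$. Any $p$ points in $\mathbb R^C$ have at most $2\sum_{j\le C}\binom{p-1}j$ affine dichotomies [3]. Since $\alpha>2$,
$$
2^{-p}\sum_uF_\pi(u)\le e^{-cp}
$$
for large $C$, with $c=c(\alpha)>0$.

For fixed $x$ and $y$, the probability over the graph that suitable couplings exist is at most $\prod_iF_\pi(y_i)$, where $\pi$ is the empirical law of the rows $x_i$. Bound this by its sum over all empirical laws, of which there are at most $(N+1)^{Q^p}$.

Now fix the positions at which $y$ differs from $\xi$, and average over $\xi$. The $y_i$ are then independent and uniform. The probability that any couplings succeed is therefore at most
$$
(N+1)^{Q^p}e^{(2\psi-c)Np}.
$$
This tends to zero for small $\epsilon$, because $Q^p=N^{o(1)}$. ∎

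## 4. Summary and concluding remarks

At zero noise, and with the threshold parameter free, the load up to which an extremely diluted network can be both wide and near-perfect is at least 1 for every $Q$. It tends to Gardner's value 2 as $Q$ grows. The gain in associativity observed in [8] can thus be carried all the way to the storage limit, and no further. For large $Q$, the conflict between capacity and basin size is a property of the training schemes rather than of the architecture. This does not contradict the phase diagrams of [7,8], which describe neurons trained separately.

The result is an existence theorem. The couplings depend on the whole graph and on all the patterns, and no learning rule is offered for them. The cues are random, and an adversarial cue could mislead the small controller. By (8), our $Q_0$ and $t_*$ are towers of exponentials whose height is of order $1/(2-\alpha)$. Nothing is claimed at positive retrieval noise or at a prescribed threshold.

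The value of $\alpha_w(Q)$ for a given $Q$ remains undetermined between 1 and 2. In particular, it is open whether binary neurons can exceed 1, and how many states are really needed to approach 2.
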